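\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\MCP}{MCP}
\DeclareMathOperator{\Pack}{Pack}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sech}{sech}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title[Lower bounds under the measure contraction property]{Lower bounds for covering numbers and empirical measures under the measure contraction property}
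\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K<0$ and $h=\sqrt{|K|(n-1)}$. Covering numbers of balls of radius $R$ grow like $e^{hR}$ in hyperbolic space, but Gromov's packing argument on $\MCP(K,n)$ spaces gives only $e^{2hR}$. From the latter, Junn\'e obtained the rate $N^{-1/n}$ for empirical measures in $W_p$, $n>2p$, under an exponential moment of order $\alpha>2ph/(n-p)$. We construct two Finsler examples showing that the factor $2$ cannot be discarded.

For $K=-(n-1)$ and any $\theta<2$, the first has $e^{\theta hR}$ separated points in a ball of any prescribed radius $R_0(\theta)\le R\le c(\theta)n$. In this normalization, Junn\'e's constant, which stays bounded as $n\to\infty$ for $\alpha>2p$, must therefore be at least exponential in $n$ for $\alpha<2p$. The second example exists for every fixed large $n$ and has covering growth at least $e^{\theta_0hR}$ as $R\to\infty$, for a universal $\theta_0>1$. On it, the rate $N^{-1/n}$ fails for every $\alpha<\theta_0ph/(n-p)$.
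\end{abstract}
\maketitle

\section{Introduction}

The speed at which an empirical measure approaches its law in Wasserstein distance is governed by covering numbers. On an unbounded space, the tails of the law must also make up for the growth of these numbers. Junn\'e \cite{Jun} recently quantified this balance on spaces with the measure contraction property $\MCP(K,n)$, $K\le0$. With
\[
h\coloneqq\sqrt{|K|(n-1)},
\]
an exponential moment of order $\alpha>2ph/(n-p)$ gives the rate $N^{-1/n}$ in $W_p$ when $n>2p$.

The factor $2$ comes from Gromov's packing argument, which uses volume comparison twice. A ball of radius $R$ may be $e^{hR}$ times heavier than the unit ball at its center, and the unit balls near its boundary may be $e^{hR}$ times lighter. Hyperbolic space shows the first effect and a cusp shows the second. One might expect that the two cannot accumulate, so that hyperbolic space is extremal and the right threshold is $ph/(n-p)$.

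We show that they do accumulate. Among estimates with dimension-free constants, the factor $2$ is optimal, both for covering numbers and for empirical measures. If the constants may depend on $n$, the factor still cannot be lowered to $1$ once $n$ is large.

\subsection{Related literature}

Upper bounds for empirical measures on bounded spaces and on spaces of polynomial growth can be found in \cite{BLG,DFM,FG,WB}. Lower bounds by means of separated sets go back to Dudley \cite{Dud}, and we use this classical argument to pass from geometry to probability. Iacobelli \cite{Iac} showed that polynomial moments do not give the Euclidean quantization rate on the hyperbolic plane. Ayd{\i}n--Iacobelli \cite{AI} and Ayd{\i}n \cite{Ayd} gave sufficient conditions in terms of covering and volume growth, which they estimate under curvature bounds by the Bishop--Gromov inequality. We know of no earlier $\MCP(K,n)$ space whose covering numbers grow at an exponential rate larger than $h$.

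The measure contraction property was introduced by Ohta \cite{Oht} and Sturm \cite{Stu}. It allows spaces far from Riemannian ones, such as the Heisenberg group \cite{Jui}. Ketterer--Rajala \cite{KR} used the many geodesics of a polyhedral norm to disprove topological rigidity statements under this condition. Our first example borrows their idea of choosing among geodesics so as to spread mass. Our second example is non-branching and relies on a mean-field interaction instead.

\subsection{Organization}

Section~\ref{sec:results} states the two geometric theorems and derives their consequences for empirical measures. Section~\ref{sec:polar} gives a criterion for $\MCP(K,n)$ and introduces the Finsler metrics we use. The examples are built in Sections~\ref{sec:first} and~\ref{sec:second}. The appendix proves the required facts on geodesics.

\section{Definitions and main results}\label{sec:results}

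\subsection{Geometric setting}

All spaces $(E,d,\m)$ are complete, separable and geodesic, and $\m$ has full support and is finite on bounded sets. Balls are closed. We write $\Pack(A,\delta)$ for the largest number of points of $A$ at mutual distance at least $\delta$.

\begin{definition}[Measure contraction property \cite{Oht}]
Let $K<0$, $n>1$ and $k\coloneqq h/(n-1)$. The space satisfies $\MCP(K,n)$ if the following holds for every $z\in E$ and every set $A$ with $0<\m(A)<\infty$. There is a probability measure $\Pi$ on minimizing geodesics $g\colon[0,1]\to E$ with $g(0)=z$, under which $g(1)$ has law $\m|_A/\m(A)$, and such that
\begin{equation}\label{eq:MCP}
\m(A)\int\varphi(g(s))\,s\left(\frac{\sinh(ks\,d(z,g(1)))}{\sinh(k\,d(z,g(1)))}\right)^{n-1}\dd\Pi(g)\le\int\varphi\dd\m
\end{equation}
for all $s\in[0,1]$ and all measurable $\varphi\ge0$.
\end{definition}

Multiplying the distance by a constant divides $h$ by that constant. Under $\MCP(K,n)$, Gromov's argument \cite{Gro}, as carried out in the proof of \cite[Lemma 2.9]{Jun}, gives
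\begin{equation}\label{eq:gromov}
\Pack(B(o,R),\delta)\le(5R/\delta)^ne^{2hR},\qquad0<\delta\le R/2.
\end{equation}
For a probability measure $\nu$, let $\widehat\nu^N$ be the empirical measure of $N$ independent samples, and put $\mathcal E_\alpha(\nu)\coloneqq\int e^{\alpha d(o,z)}\dd\nu(z)$ for a base point $o$. As usual, $W_p$ is the Wasserstein distance of order $p\ge1$.

\begin{theorem}[{\cite[Theorem 2.11]{Jun}}]\label{thm:junne}
Let $E$ be an unbounded $\MCP(K,n)$ space with $n>2p$. If $\alpha>2ph/(n-p)$ and $\mathcal E_\alpha(\nu)<\infty$, then
\[
\E W_p(\widehat\nu^N,\nu)\le CN^{-1/n}\qquad\text{for all }N\ge1,
\]
where $C$ depends only on $K,n,p,\alpha$ and $\mathcal E_\alpha(\nu)$.
\end{theorem}

The proof in \cite{Jun} gives $C$ explicitly. For $K=-(n-1)$, fixed $\alpha>2p$ and $\mathcal E_\alpha(\nu)\le2$, this constant stays bounded as $n\to\infty$.

\subsection{Optimality of the factor 2 in high dimension}

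\begin{theorem}[Almost extremal packings]\label{thm:A}
For every $\theta<2$ there are $R_0,c>0$ with the following property. Whenever $R_0\le R\le cn$, there are an unbounded $\MCP(-(n-1),n)$ space and a point $o$ in it such that
\[
\Pack(B(o,R),1)\ge e^{\theta(n-1)R}.
\]
\end{theorem}

In particular, the right-hand side of \eqref{eq:gromov} cannot be replaced by $(CR/\delta)^ne^{\theta hR}$ with $\theta<2$ and $C$ independent of $n$. For empirical measures we obtain a sharp transition.

\begin{corollary}[Threshold for dimension-free constants]\label{cor:A}
Fix $p\ge1$ and $\alpha>0$. Let $C_n\in[0,\infty]$ be the supremum of $N^{1/n}\E W_p(\widehat\nu^N,\nu)$ over all $N\ge1$, all unbounded pointed $\MCP(-(n-1),n)$ spaces and all $\nu$ with $\mathcal E_\alpha(\nu)\le2$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>2p$, then $\limsup_{n\to\infty}C_n<\infty$.
\item If $\alpha<2p$, then $C_n\ge e^{c'n}$ for some $c'>0$ and all large $n$.
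\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Junn\'e's result recalled above. For (ii), apply Theorem~\ref{thm:A} with $\alpha/p<\theta<2$ and $R=cn$, obtaining $M\ge e^{\theta(n-1)R}$ separated points. Let $\nu$ spread the mass $e^{-\alpha R}$ uniformly over them and put the rest at $o$. Then $\mathcal E_\alpha(\nu)\le2$.

Take $N=\lfloor M/2\rfloor$. At least half of the $M$ points are at distance at least $1/2$ from every sample, so $W_p^p(\widehat\nu^N,\nu)\ge2^{-p-1}e^{-\alpha R}$. Hence
\[
C_n\ge\frac1{12}\exp\left[\left(\theta\,\frac{n-1}n-\frac\alpha p\right)cn\right].\qedhere
\]
\end{proof}

\subsection{Growth beyond the hyperbolic rate in fixed dimension}

Theorem~\ref{thm:A} says nothing about $R\to\infty$ with $n$ fixed. Our second theorem concerns that limit.

\begin{theorem}[Hyperbolic space is not extremal]\label{thm:B}
There are universal constants $\theta_0>1$ and $n_0$ with the following property. For every $n\ge n_0$ and $K<0$, there is a non-branching $\MCP(K,n)$ space with transitive isometry group such that, for some $c>0$,
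\begin{equation}\label{eq:growth}
\Pack(B(o,R),1)\ge c\,e^{\theta_0hR}\qquad\text{for all }R\ge0.
\end{equation}
\end{theorem}

\begin{corollary}[Failure of the Euclidean rate]\label{cor:B}
On the space of Theorem~\ref{thm:B}, let $1\le p<n$ and $0<\alpha<\theta_0ph/(n-p)$. There are $n'>n$, $c>0$ and a probability measure $\nu$ with $\mathcal E_\alpha(\nu)<\infty$ such that
\[
\E W_p(\widehat\nu^N,\nu)\ge cN^{-1/n'}\qquad\text{for all }N\ge1.
\]
\end{corollary}

\begin{proof}
Enumerate a maximal $\frac12$-separated set as $z_1,z_2,\dots$, by increasing distance from $o$. It has at least $\Pack(B(o,R),1)$ points in $B(o,R+\frac12)$. By \eqref{eq:growth}, $d(o,z_i)\le(\theta_0h)^{-1}\log i+C$.

Choose $s$ with $\alpha/(\theta_0h)<s<p/(n-p)$, and let $\nu$ give $z_i$ a mass $\nu_i$ proportional to $i^{-1-s}$. Then $\mathcal E_\alpha(\nu)<\infty$. Put $I\coloneqq\lceil(2N)^{1/(1+s)}\rceil$, and let $U\in[0,1]$ be the fraction of $z_{I+1},\dots,z_{2I}$ missed by the sample. These points satisfy $N\nu_i\le\frac12$, so $\E U\ge\frac12$. Moreover,
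\[
W_p(\widehat\nu^N,\nu)\ge\tfrac12(I\nu_{2I}U)^{1/p}\ge cI^{-s/p}U.
\]
The claim follows with $n'\coloneqq p(1+s)/s>n$.
\end{proof}

\begin{remark}[Homogeneous spaces]
It is noted in \cite[Remark 2.12]{Jun} that the factor $2$ becomes $1$ on homogeneous spaces. Theorem~\ref{thm:B} shows that homogeneity must include the measure. The transitive group in our example multiplies $\m$ by constants but does not preserve it.
\end{remark}

\begin{remark}[What is not settled]
For fixed large $n$, we do not determine the best factor, which lies in $[\theta_0,2]$. Our $\theta_0$ is close to $1$ and our $n_0$ is very large. Both examples are non-Riemannian and have topological dimension below $n$. We make no claim about Riemannian manifolds or about the stronger condition $\mathrm{CD}(K,n)$.
\end{remark}

\section{Polar decompositions and Finsler metrics}\label{sec:polar}

\subsection{A criterion for measure contraction}

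A \emph{polar decomposition} at $z$ consists of a measurable family of unit-speed minimizing geodesics $c_\iota\colon[0,t_\iota)\to E$ issued from $z$, a $\sigma$-finite measure $\mathfrak q$ on the indices, and positive $C^1$ densities $J_\iota$ on $(0,t_\iota)$, such that
\[
\int\varphi\dd\m=\int\!\!\int_0^{t_\iota}\varphi(c_\iota(t))J_\iota(t)\dd t\dd\mathfrak q(\iota)\qquad\text{for all measurable }\varphi\ge0.
\]

\begin{lemma}\label{lem:criterion}
Let $h_0,B>0$. Suppose that every point admits a polar decomposition with
\[
(\log J_\iota)'(t)\le h_0+B/t.
\]
Then, for $0<\varepsilon<1$ and $n\ge1+2B/\varepsilon$, the space satisfies $\MCP(K,n)$, where $K$ is determined by $h=(1+\varepsilon)h_0$.
\end{lemma}

\begin{proof}
Since $\coth s\ge\max\{1,1/s\}$, we have
\[
h\coth(kt)\ge h_0+\frac{\varepsilon h_0}{kt}\ge h_0+\frac Bt.
\]
Thus $J_\iota(t)/\sinh^{n-1}(kt)$ is nonincreasing. Draw $(\iota,t)$ with law $\m(A)^{-1}\mathbf 1_A(c_\iota(t))J_\iota(t)\dd t\dd\mathfrak q$, and let $\Pi$ be the law of $s\mapsto c_\iota(st)$. The left-hand side of \eqref{eq:MCP} is at most
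\[
\int\!\!\int_0^{t_\iota}\varphi(c_\iota(st))\,sJ_\iota(st)\dd t\dd\mathfrak q\le\int\varphi\dd\m.\qedhere
\]
\end{proof}

\subsection{Metrics on powers of the affine group}

Fix $0<\beta<1$ and set $\gamma\coloneqq1+\beta$. Call a function $H(u,v)$ on $\R^m\times\R^m$ \emph{admissible} if:
\begin{itemize}
\item it is even, strictly convex and superlinear;
\item it is a smooth function of $u,|v_1|^{2/\gamma},\dots,|v_m|^{2/\gamma}$, with positive derivatives in the last $m$ arguments;
\item its Hessian is positive definite wherever all $v_j\ne0$.
\end{itemize}
Given a level $H_0>H(0)$, let $\|\cdot\|$ be the support function of the symmetric convex body $\mathcal K\coloneqq\{H\le H_0\}$. On $\R^{2m}$, with points $z=(r,x)$, define the speed of a curve and the reference measure as
\begin{equation}\label{eq:structure}
\bigl\|(\dot r_j,\,e^{-\gamma r_j}\dot x_j)_{j\le m}\bigr\|,\qquad\dd\m\coloneqq\prod_{j=1}^me^{-r_j}\dd r_j\dd x_j.
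\end{equation}
Let $d$ be the resulting length distance. We think of $r_j$ as a depth, horizontal motion being cheaper deep down. The maps
\begin{equation}\label{eq:isometries}
(r_j,x_j)_j\mapsto(r_j+s_j,\,e^{\gamma s_j}x_j+x_j')_j
\end{equation}
form a transitive group of isometries and multiply $\m$ by constants.

Let $\mathsf p=(u,\lambda)$ be the momentum dual to $(r,x)$, and put $\mathcal H(z,\mathsf p)\coloneqq H(u,(e^{\gamma r_j}\lambda_j)_j)$. An \emph{extremal} is a solution of Hamilton's equations on $\{\mathcal H=H_0\}$. Its time is denoted by $\tau$, and a dot means $\mathrm d/\mathrm d\tau$. The vector $\lambda$ is constant along it, and arclength is given by
\[
\mathrm dt=\omega\dd\tau,\qquad\omega\coloneqq u\cdot\dot r+\lambda\cdot\dot x.
\]
We call the extremal \emph{generic} if all $\lambda_j\ne0$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Geodesics and polar coordinates]\label{lem:polar}
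Let $H$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item The space is proper, geodesic and non-branching. Every minimizing geodesic is a reparametrized projection of an extremal.
\item The generic extremals from $z_0$, followed as long as they minimize, form a polar decomposition. Its density $J_\iota$ is the Jacobian of $(\iota,t)\mapsto c_\iota(t)$ with respect to $\m$. For $0<t<t_\iota$, the function $f\coloneqq d(z_0,\cdot)$ is smooth near $c_\iota(t)$, and
\begin{equation}\label{eq:liouville}
\omega\,(\log J_\iota)'=\diver_\m Y-\dot\omega/\omega,\qquad Y\coloneqq\nabla_{\mathsf p}\mathcal H(\cdot,\mathrm df).
\end{equation}
\item Suppose such a point is reached at time $\bar\tau$. Every $C^1$ variation $\delta z$ with $\delta z(0)=0$ satisfies
\begin{equation}\label{eq:index}
\nabla^2f[\delta z(\bar\tau)]\le\int_0^{\bar\tau}\sup_{\delta\mathsf p}\bigl\{2\,\delta\mathsf p\cdot\delta\dot z-\nabla^2\mathcal H[\delta z,\delta\mathsf p]\bigr\}\dd\tau,
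\end{equation}
where $\nabla^2$ is the coordinate Hessian, viewed as a quadratic form.
\end{enumerate}
\end{lemma}

\section{Almost extremal packings}\label{sec:first}

We first describe the plan. For $m=1$ there is a plane whose packing numbers grow at rate at least $\gamma$, although its polar densities grow at rate $1$ up to a bounded factor. This factor changes mainly while the geodesic turns from descending to ascending, and it prevents us from applying Lemma~\ref{lem:criterion} with $h_0=1$. In an $\ell^1$ power of the plane, however, a geodesic may share its speed among the coordinates in any way. We slow down each coordinate as it turns, which cancels the bounded factor.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Choose $\beta,\varepsilon\in(0,1)$ with $\gamma(1-\varepsilon)/(1+\varepsilon)>\theta$.

\smallskip\noindent\textbf{Step 1 (The plane).}
Take $H(u,v)=\frac12(u^2+|v|^{2/\gamma})$ on $\R^2$ and $H_0=\frac12$. Generic extremals satisfy
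\[
\dot r=u,\qquad\dot u=-(1-u^2),\qquad\gamma\lambda\dot x=1-u^2.
\]
Shift time so that $u=-\tanh\tau$. The extremals leaving $(r_0,x_0)$ are then indexed by a sign and their starting time $\tau_0\in\R$:
\begin{equation}\label{eq:plane}
r=r_0+\log\frac{\cosh\tau_0}{\cosh\tau},\qquad
x=x_0\pm\frac{(e^{r_0}\cosh\tau_0)^\gamma}{\gamma}(\tanh\tau-\tanh\tau_0).
\end{equation}
Their speed is $\omega=1-\frac\beta\gamma\sech^2\tau\in[1/\gamma,1]$, so $t\le\tau-\tau_0$.

Write $a=\tanh\tau$ and $a_0=\tanh\tau_0$. Up to a factor independent of $\tau$, the determinant of $\partial(r,x)/\partial(\tau,\tau_0)$ is
\[
-a\bigl[\gamma a_0(a-a_0)-(1-a_0^2)\bigr]-a_0(1-a^2)=(a-a_0)(1-\beta aa_0).
\]
After multiplication by $e^{-r}/\omega$, the polar density along each ray is therefore proportional to
\[
J=\omega^{-1}\sinh(\tau-\tau_0)\,(1-\beta\tanh\tau_0\tanh\tau).
\]
Using $\coth s\le1+1/s$ and $|\dot\omega/\omega|\le2\beta\sech^2\tau$, we obtain
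\[
(\log J)'\le\frac1\omega\left[1+\frac1t+\Bigl(\frac\beta{1-\beta}+2\beta\Bigr)\sech^2\tau\right]\le1+\frac2t+L(\tanh\tau)',
\]
where $L\coloneqq2+1/(1-\beta)$ and primes are derivatives in $t$. Define
\[
\vartheta(t)\coloneqq t\,e^{-L(1+\tanh\tau)}.
\]
Then $(\log J\vartheta)'\le1+3/t$, and hence
\begin{equation}\label{eq:theta}
e^{-2L}t\le\vartheta\le t,\qquad\frac{(J\vartheta)'}J\le\vartheta+3,\qquad-\vartheta'\le2Lt\sech^2\tau.
\end{equation}

\noindent\textbf{Step 2 (A convex strip).}
For $\ell\ge0$, let $X\coloneqq[0,\infty)\times[0,e^{\gamma\ell}]$. Along \eqref{eq:plane}, $r$ is concave and $x$ is monotone. The other extremals are vertical lines. So $X$ is convex, and stopping the rays when they leave $X$ gives a polar decomposition of $X$ at each of its points.

We claim that, along these rays,
\begin{equation}\label{eq:strip}
-\vartheta'\le2L(\ell+6).
\end{equation}
This is clear if $\tau-\tau_0\le1$. Otherwise $\tanh\tau-\tanh\tau_0\ge e^{-2|\tau|-2}$. Since $r_0\ge0$ and $|x-x_0|\le e^{\gamma\ell}$, formula \eqref{eq:plane} gives $|\tau_0|\le\ell+2|\tau|+4$. Thus
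\[
t\sech^2\tau\le(\ell+3|\tau|+4)\sech^2\tau\le\ell+6,
\]
and \eqref{eq:strip} follows from \eqref{eq:theta}.

\smallskip\noindent\textbf{Step 3 (The $\ell^1$ power).}
Let $m\ge\max\{\ell,1\}$ be an integer. Equip $E\coloneqq X^m$ with the sum of the distances and the product measure, and fix $z\in E$. The product of the $m$ polar decompositions writes this measure as a mixture of images of boxes $\prod_j(0,t_{\iota_j})$ under the maps
\[
\mathbf t=(t_1,\dots,t_m)\mapsto(c_{\iota_j}(t_j))_j.
\]
Each box carries the density $\mathcal J\coloneqq\prod_jJ_j(t_j)$, and the image of $\mathbf t$ is at distance $|\mathbf t|\coloneqq\sum_jt_j$ from $z$.

The formulas of Step 1 define $J_j$ and $\vartheta_j$ on all of $(0,\infty)$. On the open orthant, consider the vector field
\[
U_j\coloneqq\frac{\vartheta_j(t_j)}\Theta,\qquad\Theta\coloneqq\sum_j\vartheta_j(t_j)\ge e^{-2L}|\mathbf t|.
\]
We have $\sum_jU_j=1$ and $0<U_j\le e^{2L}t_j/|\mathbf t|$. Its integral curves are thus parametrized by $|\mathbf t|\in(0,\infty)$, start at the origin, and are indexed by the open simplex $\{|\mathbf t|=1\}$. They increase in every coordinate. Hence each meets the box in an initial segment, whose image is a unit-speed minimizing geodesic from $z$.

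By Liouville's formula, these geodesics form a polar decomposition of $E$. The logarithmic derivative of its density is
\[
\frac{\diver(\mathcal JU)}{\mathcal J}
=\frac1\Theta\sum_j\frac{(J_j\vartheta_j)'}{J_j}-\frac1{\Theta^2}\sum_j\vartheta_j\vartheta_j'
\le1+\frac{3m+2L(\ell+6)}\Theta\le1+\frac{C_\beta m}{|\mathbf t|},
\]
by \eqref{eq:theta} and \eqref{eq:strip}, with $C_\beta\coloneqq e^{2L}(3+14L)$.

\smallskip\noindent\textbf{Step 4 (Choice of parameters).}
Set
\[
m\coloneqq\left\lfloor\frac{\varepsilon(n-1)}{2C_\beta}\right\rfloor,\qquad k\coloneqq\frac{1+\varepsilon}{n-1},\qquad\ell\coloneqq\frac R{km}-1.
\]
If $R_0$ is large and $c$ is small, then $R_0\le R\le cn$ implies $m\ge1$ and $0\le\ell\le m$. By Lemma~\ref{lem:criterion}, the unbounded space $(E,kd)$ satisfies $\MCP(-(n-1),n)$.

Put $s\coloneqq1/(k\varepsilon m)$, which is bounded in terms of $\beta$ and $\varepsilon$. Unit-speed curves in $X$ satisfy $|r'|\le1$ and $|x'|\le e^{\gamma r}$. Points of the edge $\{r=0\}$ with horizontal spacing $se^{2s}$ are therefore at distance at least $s$ from one another. There are $M_0\ge e^{\gamma\ell}/(se^{2s})$ such points. Each can be reached from $(\ell,0)$ by a horizontal and a vertical segment of total length at most $\ell+1$.

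Among the $m$-tuples of these points, take a maximal family whose members pairwise differ in at least $\varepsilon m$ places. It has at least $2^{-m}M_0^{(1-\varepsilon)m}$ members. For the distance $kd$, it is $1$-separated and lies in the ball of radius $R$ about $o\coloneqq(\ell,0)^m$. The logarithm of its cardinality is at least
\[
\frac{\gamma(1-\varepsilon)}{1+\varepsilon}(n-1)R-Cn,
\]
with $C$ depending only on $\beta$ and $\varepsilon$. This exceeds $\theta(n-1)R$ when $R_0$ is large.
\end{proof}

\section{An interacting system of planes}\label{sec:second}

\subsection{Description of the space}

The previous construction needs $\ell=O(n)$, because a long geodesic that moves in a single factor has no freedom to share its speed. We now use a strictly convex norm which is close to $\ell^1$ on vectors spread over all factors, but which makes motion in few factors expensive. Geodesics can then no longer be chosen, so the slowing down must come from the dynamics. It is produced by a weak penalty on the total vertical velocity $\sum_j\dot r_j$.

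Let $0<\beta\le\kappa\le\frac1{10}$, let $m$ be a large integer and put $\Lambda\coloneqq\frac14\log m$. Define
\begin{equation}\label{eq:H}
H(u,v)\coloneqq\frac1\Lambda\min_{a\in\R}\left\{\sum_{j=1}^m\exp\left[\frac\Lambda2\Bigl(\bigl(u_j-\tfrac a\Lambda\bigr)^2+|v_j|^{2/\gamma}-9\Bigr)\right]+\frac{a^2}{2\kappa}\right\},
\qquad H_0\coloneqq\frac1\Lambda.
\end{equation}
The expression in braces is even, strictly convex and superlinear in $(u,v,a)$. Its Hessian is positive definite where all $v_j\ne0$. By the implicit function theorem, the minimizer is a smooth function of $u$ and the $|v_j|^{2/\gamma}$. Hence $H$ is admissible, and $H(0)=e^{-\Lambda/2}H_0<H_0$.

In this section, $c,C$ and the constants in $O(\cdot)$ are universal, while $C_m$ may depend on $m$, $\beta$ and $\kappa$.

\begin{proposition}[Growth of the polar densities]\label{prop:main}
If $\kappa$ is below a universal constant and $m$ is above a universal constant, then the polar decompositions of Lemma~\ref{lem:polar} satisfy
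\[
(\log J_\iota)'(t)\le1+\frac{C\beta^2}\kappa+\frac C\Lambda+\frac{C_m}t.
\]
\end{proposition}

The loss here is quadratic in $\beta$, whereas the packing exponent gains a term linear in $\beta$.

\subsection{Proof of Proposition~\ref{prop:main}}

Fix a generic extremal on $[0,\bar\tau]$ whose length $t$ is less than $t_\iota$. Let $a$ be the minimizer in \eqref{eq:H} along it, and set
\[
P_j\coloneqq u_j-\frac a\Lambda,\qquad V_j\coloneqq|\lambda_j|^{1/\gamma}e^{r_j},\qquad\sigma_j\coloneqq\sqrt{P_j^2+V_j^2},\qquad w_j\coloneqq e^{\Lambda(\sigma_j^2-9)/2}.
\]
The quantity $\Phi\coloneqq\sum_jw_jV_j^2$ measures how much of the system is turning.

\smallskip\noindent\textbf{Step 1 (Equations of motion).}
The energy level and the minimality of $a$ give
\begin{equation}\label{eq:a}
\sum_jw_j+\frac{a^2}{2\kappa}=1,\qquad a=\kappa\sum_jw_jP_j.
\end{equation}
It follows that $\sigma_j\le3$, $|a|\le3\kappa$, $|u_j|\le4$ and $\frac12\le\sum_jw_j\le1$. With $b\coloneqq-\dot a$, Hamilton's equations yield
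\begin{equation}\label{eq:motion}
\begin{gathered}
\dot r_j=w_jP_j,\qquad\gamma\lambda_j\dot x_j=-\dot u_j=w_jV_j^2,\\
\dot P_j=-w_jV_j^2+\frac b\Lambda,\qquad\dot V_j=w_jP_jV_j,\qquad\sigma_j\dot\sigma_j=\frac{bP_j}\Lambda,\qquad\dot w_j=bP_jw_j.
\end{gathered}
\end{equation}
Differentiating the second identity in \eqref{eq:a}, we find
\begin{equation}\label{eq:b}
b=\frac{\kappa\sum_jw_j^2V_j^2}{1+\kappa\sum_jw_j(P_j^2+1/\Lambda)}.
\end{equation}
The denominator lies in $[1,2]$. In particular $b\ge0$, so $\int_0^{\bar\tau}b\dd\tau\le6\kappa$. Along the whole extremal, each $w_j$ therefore changes by a bounded factor, and each $\sigma_j$ by at most $1/\Lambda$.

Call $j$ \emph{slow} if $\sigma_j(\bar\tau)<\frac12$, and \emph{regular} otherwise. Regular indices have $\sigma_j\ge\frac14$ at all times. Since $m=e^{4\Lambda}$, we have at all times
\begin{equation}\label{eq:slow}
\sum_{j\text{ slow}}w_j\le Ce^{-3\Lambda/8}.
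\end{equation}
The speed is
\begin{equation}\label{eq:omega}
\omega=\sum_jw_j\sigma_j^2-\frac\beta\gamma\Phi+\frac{a^2}{\kappa\Lambda},
\end{equation}
and it lies in $[c,C]$ by \eqref{eq:slow}. Finally, \eqref{eq:motion}, \eqref{eq:b} and $\beta\le\kappa$ give
\begin{equation}\label{eq:derivatives}
|\dot\Phi|=\Bigl|\sum_j(bw_j+2w_j^2)P_jV_j^2\Bigr|\le\frac{Cb}\kappa,\qquad|\dot\omega|\le Cb\le C\kappa\sum_jw_j^2.
\end{equation}

\noindent\textbf{Step 2 (Linearization in one plane).}
We drop the index $j$ in this step. For $y=(\rho,\xi)$ and $\eta=(\pi,\zeta)$ in $\R^2$, put
\[
q(y,\eta)\coloneqq\pi^2+(1-\beta)\zeta^2+4V\rho\zeta-2P\xi\zeta+2V^2\rho^2,\qquad l(y,\eta)\coloneqq P\pi+V\zeta+V^2\rho.
\]
Here the third term of $q$ is $4V\rho\zeta$. Let $\mathcal D\coloneqq-V^2\partial_P+PV\partial_V$, so that $\mathcal D\sigma=0$. Along the flow of $\mathcal D$, the Hamiltonian system of $q/2$ reads
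\begin{equation}\label{eq:jacobi}
\mathcal D\rho=\pi,\qquad\mathcal D\xi=(1-\beta)\zeta+2V\rho-P\xi,\qquad\mathcal D\pi=-2V\zeta-2V^2\rho,\qquad\mathcal D\zeta=P\zeta.
\end{equation}
Set
\[
T\coloneqq(P,V),\quad T^*\coloneqq(-V^2,0),\qquad Z\coloneqq(V,\beta\sigma-P),\quad Z^*\coloneqq(\sigma+P)(V,-\sigma).
\]
Substitution shows that $(T,T^*)$ solves \eqref{eq:jacobi}, and that $(Z,Z^*)$ solves it with $\mathcal D$ replaced by $\mathcal D+\sigma$. The form $l$ vanishes on both pairs.

Since $\det(Z,T)=\sigma(\sigma-\beta P)>0$, we may define a matrix $S$ by $ST=T^*$ and $SZ=Z^*$. It is symmetric, because $Z\cdot T^*=T\cdot Z^*=-V^3$. Its graph is invariant under \eqref{eq:jacobi}, which gives the Riccati equation
\[
q(y,Sy)=-y\cdot(\mathcal DS)y.
\]
Define $M$ by $My\coloneqq\frac12\nabla_\eta q(y,Sy)$, and let $\Gamma\coloneqq\operatorname{diag}(1,1-\beta)+\Lambda TT^\top$. Then
\begin{equation}\label{eq:square}
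(q+\Lambda l^2)(y,Sy+\eta)=-y\cdot(\mathcal DS)y+2\eta\cdot My+\eta\cdot\Gamma\eta.
\end{equation}
Moreover $MT=\mathcal DT$ and $MZ=\mathcal DZ+\sigma Z$, so
\begin{equation}\label{eq:traceM}
\tr M=\sigma+\mathcal D\log\det(Z,T)=\sigma+\frac{\beta V^2}{\sigma-\beta P}.
\end{equation}
Differentiating $ST=T^*$ in $P$ gives $(\partial_PS)T=-Se_1$, where $e_1=(1,0)$. By symmetry of $S$,
\begin{equation}\label{eq:key}
T\cdot(\partial_PS)T=V^2.
\end{equation}
Both $S$ and $M$ are smooth and $1$-homogeneous in $(P,V)\ne0$. Hence $|M|+|\partial_PS|\le C$ for $\sigma\le3$.

\smallskip\noindent\textbf{Step 3 (Second variation).}
Write variations of the full system as
\[
\delta r_j=\rho_j,\qquad\delta x_j=\frac{V_j\xi_j}{\gamma\lambda_j},\qquad\delta u_j=\pi_j,\qquad\delta\lambda_j=\frac{\gamma\lambda_j\zeta_j}{V_j}.
\]
Then $\delta\mathsf p\cdot\delta z=\eta\cdot y$ and $\delta\mathsf p\cdot\delta\dot z=\eta\cdot\dot y+\sum_jw_jP_j\xi_j\zeta_j$.

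At fixed $a$, the first variation of $\sigma_j^2/2$ is $l_j$, and its second variation is $q_j+2P_j\xi_j\zeta_j$. The Hessian of a nondegenerate partial minimum is the partial minimum of the Hessian. With $s=\delta a/\Lambda$, we thus have $\nabla^2\mathcal H=\mathcal Q+2\sum_jw_jP_j\xi_j\zeta_j$, where
\begin{equation}\label{eq:Q}
\mathcal Q(y,\eta)\coloneqq\min_s\Bigl\{\sum_jw_j(q_j+\Lambda l_j^2)(y_j,\eta_j-se_1)+\frac{\Lambda s^2}\kappa\Bigr\}.
\end{equation}
Let $\Sigma$ be the matrix of $\nabla^2f$ at the endpoint in the coordinates $y$. Put
\[
\mathbf S\coloneqq\bigoplus_jS_j,\qquad\mathbf M\coloneqq\bigoplus_jw_jM_j,\qquad\mathbf G\coloneqq\bigoplus_jw_j\Gamma_j,
\]
and let $\mathbf e\coloneqq(e_1,\dots,e_1)$ and $\Delta\coloneqq\Lambda/\kappa+\mathbf e\cdot\mathbf G\mathbf e$.

The term $2\sum_jw_jP_j\xi_j\zeta_j$ contributes $\sum_j\dot r_j$ to the Euclidean divergence of $Y$, and the weight in \eqref{eq:structure} cancels this contribution. So $\diver_\m Y$ is the trace of $y\mapsto\frac12\nabla_\eta\mathcal Q(y,\Sigma y)$. Inserting \eqref{eq:square} in \eqref{eq:Q} and minimizing in $s$ gives
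\begin{equation}\label{eq:div}
\diver_\m Y=\tr\mathbf M-\frac{\mathbf e\cdot\mathbf M\mathbf G\mathbf e}\Delta+\tr\bigl[\widetilde{\mathbf G}(\Sigma-\mathbf S)\bigr],
\qquad\widetilde{\mathbf G}\coloneqq\mathbf G-\frac{\mathbf G\mathbf e\mathbf e^\top\mathbf G}\Delta.
\end{equation}
By the Cauchy--Schwarz inequality, $0\le\widetilde{\mathbf G}\le\mathbf G$.

The integrand in \eqref{eq:index} is $\sup_\eta(2\eta\cdot\dot y-\mathcal Q)$. We compute it from \eqref{eq:square}, using $\Gamma_j\ge\frac12\mathrm{Id}$ and $\dot S_j=w_j\mathcal DS_j+(b/\Lambda)\partial_PS_j$. For any field with $y(0)=0$ and $y(\bar\tau)=\bar y$, the result is
\begin{equation}\label{eq:comparison}
\bar y\cdot(\Sigma-\mathbf S)\bar y\le\int_0^{\bar\tau}\biggl\{\sum_j\Bigl(\frac2{w_j}|\dot y_j-w_jM_jy_j|^2-\frac b\Lambda\,y_j\cdot(\partial_PS_j)y_j\Bigr)+\frac\kappa\Lambda\Bigl(\sum_j\dot\rho_j\Bigr)^2\biggr\}\dd\tau.
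\end{equation}

\noindent\textbf{Step 4 (Test fields).}
Given $\bar y$, solve backward from $y(\bar\tau)=\bar y$ the equations
\[
\dot y_j=w_jM_jy_j\quad(j\text{ regular}),\qquad\dot y_j=w_jy_j\quad(j\text{ slow}).
\]
We claim that, for every $j$,
\begin{equation}\label{eq:test}
|y_j|\le C|\bar y_j|,\qquad\int_0^{\bar\tau}\dot\rho_j^2\dd\tau\le Cw_j(\bar\tau)|\bar y_j|^2.
\end{equation}
For slow $j$, this follows from $\frac{\mathrm d}{\mathrm d\tau}|y_j|^2=2w_j|y_j|^2$, which also gives $\int w_j|y_j|^2\dd\tau\le|\bar y_j|^2$.

For regular $j$, write $y_j=c_1T_j+c_2Z_j$. The frame $(T_j,Z_j)$ is uniformly nondegenerate, and \eqref{eq:motion} gives
\[
\dot c_1=O\bigl(b(|c_1|+|c_2|)/\Lambda\bigr),\qquad\dot c_2=w_j\sigma_jc_2+O\bigl(b(|c_1|+|c_2|)/\Lambda\bigr).
\]
The term $w_j\sigma_jc_2$ is contracting in backward time, and $\int b\le6\kappa$. Gronwall's inequality therefore gives $|c_1|+|c_2|\le C|\bar y_j|$. Integrating the equation for $|c_2|$ then gives $\int w_j|c_2|\le C|\bar y_j|$. The first component of $M_jT_j$ is $-V_j^2$, so
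\[
|\dot\rho_j|\le Cw_j(V_j^2|c_1|+|c_2|).
\]
Since $\int w_jV_j^2=u_j(0)-u_j(\bar\tau)\le8$, this proves \eqref{eq:test}. The same equations show that, for regular $j$,
\begin{equation}\label{eq:follow}
y_j=T_j+O(1/\Lambda)\text{ on }[0,\bar\tau]\qquad\text{if }\bar y_j=T_j(\bar\tau).
\end{equation}

Apply \eqref{eq:comparison} to the field $\chi y$, where $\chi\coloneqq\tau/\bar\tau$. As $w_j\ge e^{-9\Lambda/2}$, the terms containing $\dot\chi$ cost at most $C_m|\bar y|^2/\bar\tau$. We obtain
\begin{equation}\label{eq:forms}
\Sigma-\mathbf S\le\bigoplus_jF_j+\mathbf R+\frac{C_m}{\bar\tau}\mathrm{Id}.
\end{equation}
Here $F_j\coloneqq C\,\mathrm{Id}$ for slow $j$, and the other quadratic forms are
\[
F_j[\bar y_j]\coloneqq-\frac1\Lambda\int_0^{\bar\tau}\chi^2b\,y_j\cdot(\partial_PS_j)y_j\dd\tau\quad(j\text{ regular}),\qquad
\mathbf R[\bar y]\coloneqq\frac{2\kappa}\Lambda\int_0^{\bar\tau}\Bigl(\sum_j\dot\rho_j\Bigr)^2\dd\tau.
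\]

\noindent\textbf{Step 5 (Traces).}
From now on, quantities outside integrals are evaluated at $\bar\tau$. We insert \eqref{eq:forms} in \eqref{eq:div}, and use $|\Gamma_j|\le C\Lambda$ and $\Delta\ge\Lambda/\kappa$. First, \eqref{eq:traceM} and \eqref{eq:slow} give
\[
\tr\mathbf M-\frac{\mathbf e\cdot\mathbf M\mathbf G\mathbf e}\Delta\le\sum_jw_j\sigma_j+C\beta\Phi+C\kappa\sum_jw_j^2+\frac C\Lambda.
\]
Since $\mathbf R\ge0$ and $\mathbf G$ is block diagonal, \eqref{eq:test} yields
\[
\tr(\widetilde{\mathbf G}\mathbf R)\le\tr(\mathbf G\mathbf R)\le C\kappa\sum_jw_j^2.
\]
In the same way, the slow blocks $F_j\ge0$ contribute at most $C\Lambda e^{-3\Lambda/8}\le C/\Lambda$.

For regular $j$ we have $|F_j|\le C\kappa/\Lambda$. Replacing $\widetilde{\mathbf G}$ by $\mathbf G$ in the contribution of these blocks therefore costs at most $C\kappa^2\sum_jw_j^2$. By \eqref{eq:follow} and \eqref{eq:key},
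\[
\tr(\Gamma_jF_j)=\Lambda F_j[T_j]+O(1/\Lambda)=-\int_0^{\bar\tau}\chi^2bV_j^2\dd\tau+O(1/\Lambda).
\]
Multiply by $w_j(\bar\tau)\ge c\,w_j(\tau)$, sum over regular $j$, and use \eqref{eq:slow} once more. Altogether,
\begin{equation}\label{eq:almost}
\diver_\m Y\le\sum_jw_j\sigma_j+C\kappa\sum_jw_j^2+C\beta\Phi-c\int_{\bar\tau/2}^{\bar\tau}b\,\Phi\dd\tau+\frac C\Lambda+\frac{C_m}{\bar\tau}.
\end{equation}

\noindent\textbf{Step 6 (Focusing).}
By \eqref{eq:motion}, $\int_0^{\bar\tau}\Phi\dd\tau\le8m$. So there is $\tau_1\in[\bar\tau/2,\bar\tau]$ with $\Phi(\tau_1)\le16m/\bar\tau$. Using \eqref{eq:derivatives} and $\Phi\le9$, we get
\begin{equation}\label{eq:focus}
\int_{\bar\tau/2}^{\bar\tau}b\,\Phi\dd\tau\ge c\kappa\int_{\tau_1}^{\bar\tau}\Phi|\dot\Phi|\dd\tau\ge\frac{c\kappa}2\Phi(\bar\tau)^2-\frac{C_m}{\bar\tau}.
\end{equation}

\noindent\textbf{Step 7 (Concentrated directions).}
It remains to absorb $\sum_jw_j^2$, which is large only when few factors carry the motion. We distinguish three ranges of $\sigma_j$.
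\begin{itemize}
\item If $\sigma_j\le1$, then $w_j\le m^{-1}e^{-\Lambda(1-\sigma_j)/2}$, so $w_j(\sigma_j-\sigma_j^2)\le1/(m\Lambda)$.
\item If $1<\sigma_j<2$, then $w_j(\sigma_j-\sigma_j^2)\le0$.
\item If $\sigma_j\ge2$, then $w_j(\sigma_j-\sigma_j^2)\le-2w_j\le-2w_j^2$.
\end{itemize}
In the first two ranges $w_j\le e^{-5\Lambda/2}$, so they contribute at most $e^{-5\Lambda/2}$ to $\sum_jw_j^2$. With \eqref{eq:omega}, this gives
\begin{equation}\label{eq:slack}
\sum_jw_j\sigma_j+2\sum_jw_j^2\le\sum_jw_j\sigma_j^2+\frac C\Lambda\le\omega+\beta\Phi+\frac C\Lambda.
\end{equation}
Now combine \eqref{eq:liouville}, \eqref{eq:derivatives} and \eqref{eq:almost}--\eqref{eq:slack}. If $\kappa$ is so small that the total coefficient $C\kappa$ of $\sum_jw_j^2$ is at most $2$, then
\[
\omega\bigl((\log J_\iota)'-1\bigr)\le C\beta\Phi-c\kappa\Phi^2+\frac C\Lambda+\frac{C_m}{\bar\tau}\le\frac{C\beta^2}\kappa+\frac C\Lambda+\frac{C_m}{\bar\tau}.
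\]
Since $c\le\omega\le C$ and $t\le C\bar\tau$, the proposition follows.\qed

\subsection{Counting separated points}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $\mathbf 1=(1,\dots,1)$. For $(u,v)\in\partial\mathcal K$, Jensen's inequality and $\sum_jw_j\le1$ give $\sum_j\sigma_j^2\le m$. Hence $\sum_ju_j\le m(1+1/\Lambda)$, which means that
\[
\|(\mathbf 1,0)\|\le m(1+1/\Lambda).
\]
Let $o$ be the origin and $s\ge0$. Moving first horizontally and then vertically shows that the cube $\{-s\mathbf 1\}\times[0,1]^m$ lies within distance $C_m+ms(1+1/\Lambda)$ of $o$.

By \eqref{eq:isometries}, this cube is isometric to $\{0\}\times[0,e^{\gamma s}]^m$. The space is proper and invariant under horizontal translations. So, for every $\delta>0$, a sufficiently sparse lattice in $\{0\}\times\R^m$ is $\delta$-separated. Consequently, for some $c_{m,\delta}>0$,
\[
\Pack(B(o,R),\delta)\ge c_{m,\delta}\exp\left(\frac{(1+\beta)R}{1+1/\Lambda}\right)\qquad\text{for all }R\ge0.
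\]

Fix $\kappa$ as in Proposition~\ref{prop:main}, and then $\beta\le\kappa$ with $C\beta/\kappa\le\frac14$. Next take $m$ so large that
\[
(\log J_\iota)'\le1+\frac\beta2+\frac{C_m}t,\qquad\frac{1+\beta}{1+1/\Lambda}\ge1+\frac{3\beta}4.
\]
Finally, choose $\varepsilon\in(0,1)$ such that
\[
\theta_0\coloneqq\frac{1+3\beta/4}{(1+\varepsilon)(1+\beta/2)}>1.
\]
By Lemma~\ref{lem:criterion}, the space satisfies $\MCP(K,n)$ with $h=(1+\varepsilon)(1+\beta/2)$ for every $n\ge n_0\coloneqq1+2C_m/\varepsilon$. Its packing numbers grow at least like $e^{\theta_0hR}$ at every scale $\delta$. It is non-branching by Lemma~\ref{lem:polar}, and the group \eqref{eq:isometries} is transitive. Rescaling the distance gives any prescribed $K<0$.
\end{proof}

\appendix
\section{Geodesics and polar coordinates}\label{app}

The arguments below are classical for smooth strongly convex norms. We include them because our dual norms fail to be $C^2$ where some $v_j$ vanishes.

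\begin{proof}[Proof of Lemma~\ref{lem:polar}]
(i) A locally compact length space with transitive isometry group is complete, hence proper and geodesic. A unit-speed minimizing geodesic is time-optimal for the smooth control system
\[
r_j'=\mathsf a_j,\qquad x_j'=e^{\gamma r_j}\mathsf b_j,\qquad\|(\mathsf a,\mathsf b)\|\le1.
\]
By Pontryagin's maximum principle \cite[Chapter 12]{AS}, there is a nonzero solution $(u,\lambda)$ of the adjoint equations such that the control maximizes $\sum_j(u_j\mathsf a_j+e^{\gamma r_j}\lambda_j\mathsf b_j)$, and the maximum is constant in time. This maximum is the gauge of $\mathcal K$, so it is positive, and we normalize it to $1$. As $H$ is $C^1$, the maximizing control is $\nabla H/\omega$. The state and adjoint equations are then Hamilton's equations divided by $\omega$.

By strict convexity of $\mathcal K$, the velocity determines the covector. For fixed $\lambda$, the equations are smooth in $(r,u)$. Two minimizing geodesics that agree on an interval therefore follow the same extremal, and the space is non-branching.

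(ii) Since $\dot x_j$ has the sign of $\lambda_j$, nongeneric extremals from $z_0$ stay in finitely many hyperplanes. The cut time $t_\iota$ is upper semicontinuous, so its graph is a null set. The map $(\iota,t)\mapsto c_\iota(t)$ is smooth on generic covectors. Hence almost every point equals $c_\iota(t)$ with $\iota$ generic and $t<t_\iota$. By non-branching, the minimizing geodesic to such a point is unique.

Near a generic covector, $\partial\mathcal K$ is smooth and positively curved. The norm is thus smooth and strongly convex on a conic neighborhood of the velocities of $c_\iota$. Jacobi's theorem states that a geodesic does not minimize beyond a conjugate point \cite[Chapter 7]{BCS}. Its proof uses only variations whose velocities stay in that neighborhood, so it applies here. The map $(\iota,t)\mapsto c_\iota(t)$ is therefore injective and nonsingular for $0<t<t_\iota$, and the area formula gives the polar decomposition.

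By compactness and uniqueness, the initial covectors of minimizers to points near $c_\iota(t)$ are close to $\iota$. Hence $f$ agrees there with the $t$-component of the smooth local inverse. By the first variation formula, $\mathrm df$ is the covector of the extremal. Formula \eqref{eq:liouville} is Liouville's formula for the unit vector field $Y/\omega$.

(iii) Let $\mathcal L$ be the Legendre transform of $\mathcal H$ in $\mathsf p$. The speed of any curve is at most $\mathcal L+H_0$, with equality along extremals. Therefore
\[
f\bigl(z(\bar\tau)+s\,\delta z(\bar\tau)\bigr)\le\int_0^{\bar\tau}\bigl[\mathcal L(z+s\,\delta z,\dot z+s\,\delta\dot z)+H_0\bigr]\dd\tau,
\]
with equality at $s=0$. Near a generic extremal, $\mathcal L$ is smooth, and its Hessian is the supremum appearing in \eqref{eq:index}. Comparing second derivatives at $s=0$ proves the inequality.
\end{proof}

\end{document}
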